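# Competitive Cracking and Self-Adjusting R-trees in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cracking index organizes itself while it answers queries. We ask how close a cracking R-tree can come to one that knows all queries in advance. Consider a fixed set of $n$ points in a fixed dimension $\alpha\ge2$, and any sequence of top-$k$, range and aggregate queries, where testing a query against a box counts as one operation. We give two deterministic online R-trees that use $n\,\mathrm{polylog}\,n$ space. The total running time of the first, construction included, is within a factor $O(\log^{2\alpha+2}n)$ of the cost of the best offline strategy that pays for each point it relocates. The second is within a factor $2^{O(\sqrt{\log n})}$ of the best offline strategy that may relink whole subtrees at unit cost.

We also prove two lower bounds, using ranges that are finite sets of locations. In the first model, every deterministic online R-tree has ratio at least $\log^{\alpha-1-o(1)}n$. In the second, no polynomial-time algorithm, even an offline one, has ratio $2^{o(\sqrt{\log n})}$, unless NP has quasi-polynomial-time algorithms.

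## I. Introduction

A knowledge graph embedding turns a prediction into a geometric query. To find the films that a user is most likely to enjoy, one adds the user's vector $\mathbf h$ to a relationship vector $\mathbf r$ and searches near $\mathbf h+\mathbf r$. Li, Ge and Chen [1] answer such queries by projecting the entities to a small dimension $\alpha$ and indexing them with an R-tree [2]. Their tree is built by cracking [3], that is, by splitting nodes as queries arrive. The splits are chosen by a cost model and a bounded search, and in their experiments the result slightly outperforms a fully bulk-loaded tree. Their theorems concern the accuracy of the answers and the filtering of candidates. They leave open how good the index is.

The choice of tree can matter a great deal. Take a $\sqrt n\times\sqrt n$ grid of points and two kinds of queries: (Q1) lines that run between adjacent rows, and (Q2) lines that run between adjacent columns. A tree organized by rows answers Q1 with $O(\log n)$ reads, and a tree organized by columns does the same for Q2. However, every node with two points below it meets one of these lines, so any single tree averages $\Omega(\sqrt n)$ reads over them. When the workload drifts, an index has to discover new groupings and undo old ones, without spending more on the discovery than it saves.

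We therefore compare an online index with the best *sequence* of R-trees chosen in hindsight. This is the R-tree counterpart of the dynamic optimality question for binary search trees [4]. There, a balanced tree is already $O(\log n)$-competitive. Here, the example shows that every fixed tree can lose a polynomial factor.

Our basic idea is to use only boxes from a family in which each point has polylogarithmically many choices. Whenever a query enters a box, the cost is passed to a single point or subtree, which then tries another choice. Neither of our algorithms evaluates a cost model.

To our knowledge, no subpolynomial competitive ratio was known for R-trees, even against the best static tree. The closest results build a static partition tree for independently sampled queries, without counting the work at its nodes [5], or compete with an explicitly listed pool of layouts [6]. Our contributions, for fixed $\alpha$ and a fixed point set, are as follows:

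- An R-tree whose total running time is $O(\log^{2\alpha+2}n)$-competitive with every offline strategy that pays per relocated point, and hence with every static R-tree. For deterministic algorithms and general ranges, the exponent must grow linearly with $\alpha$ (Section IV).
- An R-tree whose total running time is $2^{O(\sqrt{\log n})}$-competitive with every offline strategy that pays per rewritten entry (Section V).
- A matching $2^{\Omega(\sqrt{\log n})}$ hardness result for general ranges, assuming that NP has no quasi-polynomial-time algorithms (Section VI). Under this assumption, the best ratio of a polynomial-time self-adjusting R-tree is $2^{\Theta(\sqrt{\log n})}$.

## II. Problem Formulation

Let $P$ be a set of $n\ge2$ points in $\mathbb R^\alpha$. Hidden constants may depend on $\alpha\ge2$. Logarithms have base 2, and boxes are closed and axis-parallel.

**Definition 1. (R-tree)** An R-tree is a rooted tree whose nodes are the points of $P$, which have no children, and some internal nodes. Each internal node carries a fixed box that contains the boxes of its children, where a point is its own box. All R-trees share one root, with box $\mathbb R^\alpha$. An *entry* is a pair $(x,y)$ in which $x$ is the parent of $y$.

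**Definition 2. (Query)** A query *opens* a family of boxes, and any box containing an opened box is opened. In a tree, the query opens the root and every internal node whose box it opens. It *reads* every entry $(x,y)$ for which $x$ is opened.

**Definition 3. (Schedule)** A schedule for a nonempty query sequence is a sequence of R-trees $T_1,T_2,\dots$ in which $T_t$ serves query $t$. At time $t$ it *writes* each entry of $T_t$ that is absent from $T_{t-1}$, and it *moves* each point whose sequence of ancestors has changed. At time 1, all entries are written and all points are moved. We define

$$\text{cracking cost}=\text{reads}+\text{moves},\qquad \text{link cost}=\text{reads}+\text{writes}.$$

Their minima over all schedules are $\mathrm{OPT}_{\rm crack}$ and $\mathrm{OPT}_{\rm link}$. An *online* algorithm chooses $T_t$ before it sees query $t$.

**Remarks.** We place no restriction on balance, fan-out or overlap, and an internal node may be childless. Under the cracking cost, splitting or rebuilding a piece of $s$ points costs at most $s$. Under the link cost, a subtree of any size is relinked by one write, and changing a box amounts to replacing one node and its incident entries. Both optima are at least $n$ and at least the number of queries.

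Definition 2 covers the usual searches.

- A *range query* that reports $P\cap Q$ opens the boxes that meet $Q$. The shape of $Q$ is arbitrary.
- An *aggregate query* (COUNT, SUM, MIN or MAX over $P\cap Q$) opens the boxes that meet both $Q$ and its complement. It uses aggregates stored at the nodes for the other boxes.
- A *top-$k$ query* opens the boxes within some distance $\rho$ of its center, where $\rho$ does not depend on the tree. For exact search, $\rho$ is the distance to the $k$th nearest point. For the filter-and-refine rule of [1], we take the least radius whose ball holds $k$ entities that lie within $\rho/(1+\varepsilon)$ of $\mathbf h+\mathbf r$ in the original space. In both cases, best-first search [7] finds $\rho$ while opening exactly these boxes, in $O(\log n)$ time per entry.

In running times, a box test, a distance computation and a combination of two aggregates each count as one operation.

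## III. Transform of R-trees to a Grid

### A. Cells and Routes

Fix integers $b\ge2$ and $\ell$ with $b^\ell\ge n$. Place each point in the grid $\{0,\dots,b^\ell-1\}^\alpha$ according to its ranks along the axes, breaking ties arbitrarily. Let $\phi$ map ranks back to coordinates, sending unused ranks to the largest coordinate. In our lower bounds, $P$ will itself be a whole grid and $\phi$ will be the identity. This section applies to both settings.

A *cell* of *shape* $(s_1,\dots,s_\alpha)$ is a product of $b$-adic integer intervals $[i_jb^{s_j},(i_j+1)b^{s_j})$ in the grid. Its *height* is $\sum_js_j$, and its box is the bounding box of its image under $\phi$. We identify each point with its cell of height 0. The *top cell* is the whole grid and has height $H=\alpha\ell$.

An *enlargement* of a cell is a cell that contains it and is one higher. A cell has at most $\alpha$ enlargements and is an enlargement of at most $\alpha b$ cells. A *route* of a point is a chain of successive enlargements from the point to the top cell. Put

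$$L=(\ell+1)^\alpha,\qquad D=(2b\ell+1)^\alpha .$$

Each point lies in $L$ cells. The cells that contain points can therefore be listed, with their enlargements, in $O(nL\log n)$ time.

### B. Charging Cells to an Arbitrary R-tree

For an internal node $x$, let $G(x)$ be the set of grid positions that $\phi$ maps into its box. For a point, let $G$ be its own cell. Then $G(x)$ is a product of intervals, and $G(y)\subseteq G(x)$ for each entry $(x,y)$. The maximal cells contained in $G(x)$ are products of maximal $b$-adic intervals, and they partition $G(x)$.

We say that an entry $(x,y)$ *owns* a cell $u$ if $u\subseteq G(x)$ and $u$ contains a maximal cell of $G(y)$. This depends only on the entry. The count in the next lemma is the one behind range trees [8].

**Lemma 1.** *Let $T$ be an R-tree.*

*(a) An entry of $T$ owns at most $D$ cells. A query that opens the box of one of them reads the entry.*

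*(b) If an entry of $T$ owns a cell $v$ other than the top cell, then some entry of $T$ owns both $v$ and an enlargement of $v$.*

*Proof.* (a) Let $I$ be a side of $G(y)$. Consider a $b$-adic interval that contains a maximal $b$-adic subinterval of $I$. It is either the whole axis, or one of the $b$ parts of a $b$-adic interval that meets $I$ without lying in $I$. There are at most two intervals of the latter kind for each of $\ell$ lengths. This gives at most $2b\ell+1$ choices per axis. For the second claim, $u\subseteq G(x)$ implies that the box of $x$ contains the box of $u$.

(b) Among the owners of $v$, choose $(x,y)$ with $x$ closest to the root. If $v$ were maximal in $G(x)$, then $x$ would not be the root, and the entry above $x$ would own $v$. So some enlargement of $v$ lies in $G(x)$, and $(x,y)$ owns it too. ∎

Let $p=y_0,y_1,\dots$ be the path from a point $p$ to the root of $T$, and let $c_i$ be the maximal cell of $G(y_i)$ that contains $p$. Then $c_0\subseteq c_1\subseteq\cdots$. Join each $c_i$ to $c_{i+1}$ by enlarging along axis 1, then axis 2, and so on. We call the resulting route the *shadow* of $p$ in $T$.

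**Lemma 2.** *(a) Every cell on a shadow in $T$ is owned by an entry of $T$.*

*(b) Suppose the shadows of $p$ in $T$ and $T'$ differ at height $r$. Then some cell of height less than $r$ lies on both shadows and is owned by an entry of $T'$ that is absent from $T$.*

*Proof.* (a) The entry $(y_{i+1},y_i)$ owns the cells from $c_i$ to $c_{i+1}$.

(b) Let $y_0,\dots,y_i$ be the longest common initial part of the two paths from $p$. The shadows agree up to $c_i$, so $c_i$ has height less than $r$, and $y_i$ is not the root. The entry above $y_i$ in $T'$ is absent from $T$ and owns $c_i$. ∎

### C. Probe Queries

Both lower bounds take $P$ to be a whole grid with $b=2$. To *probe* a set $U$ of cells of positive height is to issue the range query whose range is the set of their centers. The probe opens the box of each cell in $U$. Moreover, the box of a cell $v$ contains the center of a cell $u$ only if $u\subseteq v$. Indeed, on each axis the center is either the only value of $u$ or lies between the two halves of $u$. Thus a probe opens exactly the cells that contain a member of $U$.

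## IV. A Competitive Cracking Index

### A. Main Algorithm

Take $b=2$ and $\ell=\lceil\log n\rceil$, so that $L$ and $D$ are $O(\log^\alpha n)$. Each point $p$ keeps a route, initially arbitrary. It also keeps a set $M(p)$ of *marked* cells, initially empty, which its route avoids.

The index consists of all cells that lie on some point's route, with the top cell placed under the root. Each cell has a fixed priority order on the points it contains. A cell other than the top cell *follows* the point of highest priority among those routed through it: its parent is the next cell on that point's route. This defines an R-tree.

```
Algorithm 1: MarkAndReroute(query)
1  answer the query on the current tree
2  for each opened cell u do
3      p ← the lowest-numbered point routed through u
4      add u to M(p)
5  for each point p that received a mark, in numerical order, do
6      if some route of p avoids M(p) then give p such a route
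7      else M(p) ← ∅                     // a phase of p ends
```

In lines 2–4, an opened cell is marked for only one point, however many points use it. Line 7 is reached when every route of $p$ contains a cell marked for $p$. At that moment any competing schedule must have paid something. This combines the phases used for task systems [9] with the frequency argument for covering problems [10].

### B. Performance Guarantee

**Lemma 3.** *Algorithm 1 places at most $L(n+D\cdot\mathrm{OPT}_{\rm crack})$ marks.*

*Proof.* A phase has at most $L$ marks, and at most $n$ phases are unfinished. Fix an optimal schedule $(T_t)$. Consider a finished phase of $p$ whose first and last marks are placed during queries $t_1$ and $t_2$.

If the schedule moves $p$ at a time in $(t_1,t_2]$, charge the phase to that move. These intervals are disjoint for different phases of $p$, so each move is charged at most once.

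Otherwise, $p$ has the same shadow in $T_{t_1},\dots,T_{t_2}$. The shadow is a route, so it contains a cell $u$ that was marked for $p$ during some query $t$ of the phase. By Lemmas 2(a) and 1(a), query $t$ reads an entry of $T_t$ that owns $u$. Charge the phase to that read. A query marks each cell at most once, so each read is charged at most $D$ times. ∎

**Theorem 1.** *On every query sequence and for any priority orders, Algorithm 1 uses $O(n\log^\alpha n)$ space and total time*

$$O(\log^{2\alpha+2}n)\cdot\mathrm{OPT}_{\rm crack},$$

*including initialization. If the priority orders are independent and uniformly random, its own expected cracking cost is $O(\log^{2\alpha+1}n)\cdot\mathrm{OPT}_{\rm crack}$.*

*Proof.* We store $O(1)$ words for each pair of a point and a cell containing it. Initialization takes $O(nL\log n)$ time. Each opened cell produces one mark and has at most $2\alpha$ children. So the searches take $O(\log n)$ time per mark and per query.

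For line 6, we flag the marked cells of $p$ and walk upward from $p$ through unflagged cells. If the current cell is not the top cell and has no unflagged enlargement, we flag it and step back. The walk either reaches the top cell or flags $p$. Flags remain valid until the phase ends, when we clear them. The cost is $O(H)$ per walk plus $O(L)$ per phase.

Each cell keeps the points routed through it in balanced search trees, by number and by priority. A rerouting changes these sets, and the parents, at $O(H)$ cells. Each change of parent affects the aggregates of $O(H)$ cells. A rerouting therefore takes $O(\log^2n)$ time, and the time bound follows from Lemma 3.

Now let the priorities be random, as in min-wise sampling [11]. The opened cells are the cells of positive height that lie on a route and whose box is opened. Hence the marks and routes do not depend on the priorities. Let $f(u)$ count the routes through $u$, and let $g(u)$ count the points in the subtree of $u$. The value $g(u)$ depends only on the orders of cells strictly inside $u$.

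We claim that $\mathbb E\,g(u)=f(u)$. This holds at height 0. If $f(v,u)$ routes step from $v$ to $u$, then $v$ has parent $u$ with probability $f(v,u)/f(v)$, independently of $g(v)$. By induction, $\mathbb E\,g(u)=\sum_vf(v,u)=f(u)$.

Suppose that rerouting $p$ moves a point $p'$, and let $u$ be the lowest cell on the tree path of $p'$ whose parent changes. Then $p'$ is in the subtree of $u$ both before and after the change, and $u$ follows $p$ either before or after it. For each cell $u$ on the route of $p$ below the top,

$$\mathbb E\big[\mathbf 1\{u\text{ follows }p\}\,g(u)\big]=\frac1{f(u)}\cdot f(u)=1 .$$

Summing over the old and new routes, a rerouting moves at most $2H$ points in expectation. Lemma 3 completes the proof. ∎

### C. Dependence on the Dimension

**Theorem 2.** *For infinitely many $n$ there is a set of $n$ points in $\mathbb R^\alpha$ with the following property. For every deterministic online algorithm, some sequence of probes makes it read*

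$$\Omega\!\left(\frac{\log^{\alpha-1}n}{(\log\log n)^\alpha}\right)\cdot\mathrm{OPT}_{\rm crack}$$

*entries.*

*Proof.* Let $P=\{0,\dots,2^\ell-1\}^\alpha$. There are $A=\binom{\ell+\alpha-1}{\alpha-1}$ shapes of height $\ell$. Put $j=\lceil\log A\rceil$ and $S=2^{\ell-j}$, with $\ell$ large enough that $j\le\ell$. For each shape $s$ of height $\ell$, fix a maximal chain of shapes through $s$. All cells with these shapes form a binary tree $T^s$, which we place under the root.

In the algorithm's current tree, call a node *large* if it has more than $S$ points below it. There are at most $n/S$ large nodes with no large child. For each of them, take the smallest cell that contains its points. This cell has height greater than $\ell-j$. Its center lies in the node's box, since on each axis the points either share one value or occupy both halves of the cell.

The next query probes these cells. It opens every large node, so it reads the entry above every maximal node that is not large. These nodes partition $P$, so the algorithm reads at least $n/S$ entries.

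In $T^s$, the root and the cells of height greater than $\ell$ have at most $2n/2^\ell\le 2n/(SA)$ entries. Any other opened cell contains a probed cell of some shape $z$, where $z\le s$ coordinatewise. A probed cell lies in at most $j$ such cells of $T^s$. It satisfies $z\le s$ for at most $j^{\alpha-1}$ shapes $s$, because the coordinates of $s-z$ are nonnegative and have a fixed sum less than $j$.

Averaged over $s$, the probe therefore reads at most $4(n/S)j^\alpha/A$ entries of $T^s$. After sufficiently many probes, some fixed $T^s$ is cheaper than the algorithm by a factor $\Omega(A/j^\alpha)$, even with its $n$ initial moves. ∎

## V. Competing with Subtree Moves

### A. The Rotor Algorithm

Lemma 3 does not extend to the link cost, because one write can change the shadows of many points. Our second algorithm first tries to relink a large subtree, and turns to smaller ones only when that keeps failing. Its cyclic pointers are borrowed from the rotor-router model [12].

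Take $\ell=\lceil\sqrt{\log n}\,\rceil$ and $b=2^\ell$. Every cell that contains a point, except the top cell, has a *rotor* that points to one of its enlargements. The enlargements are in a fixed cyclic order, and the rotor starts at the first. The rotors define a tree on these cells. A cell is *loaded* if its subtree contains a point. The index consists of the loaded cells, with the top cell placed under the root.

```
Algorithm 2: RotorSearch(query)
1  answer the query on the current tree
2  for each cell u opened in line 1 do
3      if u is still loaded then Push(u)        // an initial push

   Push(u)
4  v ← any loaded child of u
5  advance the rotor of v to its next enlargement
6  if the rotor is back at its first position and v is not a point
7      then Push(v)
```

Line 5 relinks $v$ together with its subtree. The advances of $v$ fall into consecutive *turns*, each of which is completed when the rotor returns to its first position. A completed turn contains exactly one push by each enlargement of $v$. In line 7, the cell $v$ has been pushed out of all its enlargements, so it pushes out one of its own children.

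### B. Performance Guarantee

**Lemma 4.** *The points complete at most $D\cdot\mathrm{OPT}_{\rm link}$ turns in total.*

*Proof.* Each push belongs to one turn, and each completed turn of a cell other than a point causes one push. Following these links forward from any push or turn, we reach at most one completed turn of a point. We trace each completed turn of a point backward along the links until it can be charged to a fixed optimal schedule $(T_t)$.

During the trace we hold a turn of a cell $v$, completed during query $t$, such that an entry of $T_t$ owns $v$. This is true at the start, since the entry above a point owns that point. By Lemma 1(b), some entry $e$ of $T_t$ owns both $v$ and an enlargement $u$ of $v$. The turn contains a push by $u$, made during some query $t'\le t$. There are three cases.

1. *The entry $e$ is not in $T_{t'}$.* Then $e$ is written at some time $t''\in(t',t]$. We charge this write, with label $v$.
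2. *The entry $e$ is in $T_{t'}$, and the push is initial.* Then query $t'$ opens $u$, so it reads $e$. We charge this read, with label $u$.
3. *The entry $e$ is in $T_{t'}$, and the push is not initial.* Then the push was caused by a turn of $u$ completed during query $t'$, and an entry of $T_{t'}$ owns $u$. We continue from that turn.

Case 3 increases the height, so the trace ends. In case 1, the write and the label identify the turn, since at most one turn of $v$ begins before query $t''$ and is completed during or after it. In case 2, the read and the label identify the initial push. In both cases, the forward links recover the turn from which the trace began. Each label is owned by the charged entry, so each read or write is charged at most $D$ times. ∎

**Theorem 3.** *On every query sequence, Algorithm 2 uses $O(n\log^{\alpha/2}n)$ space. Its link cost and its total time, including initialization, are both at most*

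$$2^{O(\sqrt{\log n})}\cdot\mathrm{OPT}_{\rm link}.$$

*Proof.* At height $r$, let $I_r$ count the initial pushes, $W_r$ the completed turns, and $n_r$ the stored cells. Thus $\sum_rn_r\le nL$, which gives the space bound. For $r\ge1$ there are $I_r+W_r$ pushes at height $r$, and each advances a rotor at height $r-1$. A turn has at most $\alpha$ advances, and a cell has at most one incomplete turn. Hence

$$I_r+W_r\le\alpha\,(W_{r-1}+n_{r-1}).$$

Multiply by $\alpha^{-r}$ and sum over $1\le r\le H$. The terms $W_1,\dots,W_{H-1}$ cancel, and we obtain $\sum_r\alpha^{-r}I_r\le W_0+nL$. By Lemma 4,

$$\sum_rI_r\le\alpha^H\,(D\cdot\mathrm{OPT}_{\rm link}+nL).\tag{1}$$

An initial push leads to at most $H$ advances. An advance affects only the old and new ancestors of the relinked cell. It writes $O(H)$ entries, unloads at most $H$ cells, and takes $O(Hb)$ time to update loads and aggregates.

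Each opened cell either makes an initial push or is unloaded during the same query. So there are $O(H^2)$ opened cells per initial push, and each takes $O(b\log n)$ time to search. Finally, each of $\alpha^H$, $D$, $L$, $b$ and $H$ is $2^{O(\sqrt{\log n})}$, so the theorem follows from (1). ∎

## VI. A Matching Hardness Result

**Theorem 4.** *There is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(m^{O(\log m)})$, no polynomial-time algorithm approximates $\mathrm{OPT}_{\rm link}$ within a factor $2^{c\sqrt{\log n}}$. This holds for every $\alpha\ge2$, for sequences of probes that are given in advance.*

It suffices to treat $\alpha=2$. If the points and ranges lie in a coordinate plane, restricting the boxes to that plane does not increase any cost.

The idea is to make groups of points commit to being stored by rows or by columns. These commitments encode a vertex cover, and they are too expensive to revise often. The queries cycle through *scenarios*. In a scenario that misses the cover, the rows and columns can be relinked cheaply so as to avoid the expensive queries. In any other scenario, the points face the same problem again at a coarser scale, where the scenarios change faster. Repeating this over $K$ stages raises the approximation gap of vertex cover to the power $K$.

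### A. Construction

Take a loopless multigraph with $m$ vertices and $m$ edges, where $m=2^\mu\ge2$. Let $\tau$ be the size of its smallest vertex cover, and put

$$\theta=\frac{m+\tau}{2m}\in[\tfrac12,1].$$

Name the endpoints of each edge $e$ by the signs $+$ and $-$. There are $2m$ scenarios. Each vertex is a scenario, and it *forbids* the pairs $(e,\sigma)$ whose sign $\sigma$ names that vertex. The other $m$ scenarios forbid all pairs.

**Points.** For an integer $K\ge\mu$, set

$$w=2K,\qquad R_i=24wi+2w\quad(0\le i\le K),\qquad \ell=R_K+w .$$

Note that $2m\le2^w$. Let $P=\{0,\dots,2^\ell-1\}^2$ and $b=2$. The *offset* of a cell is $\delta=s_1-s_2$. It changes by $\pm1$ at each step of a route.

An *$i$-block* is a cell of shape $(12wi,12wi)$. There are $B_i=2^{-24wi}n$ of them. For $i<K$, the *$i$-type* of a point is the edge numbered by bits $12w(i+1)-\mu,\dots,12w(i+1)-1$ of its first coordinate. The $i$-type is constant on every cell with $s_1\le12wi+11w$. Each $(i+1)$-block contains equally many $i$-blocks of each $i$-type.

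**Scenarios.** The workload has $N=2^wn$ *steps*, numbered from 0. For $0\le i<K$, put $\lambda_i=2^{-5w}B_i$. At step $t$, *stage $i$* is in scenario number $\lfloor t/\lambda_i\rfloor\bmod 2m$. The steps thus fall into *cycles* of stage $i$, each of length $2m\lambda_i$. Different stages read their scenarios from disjoint groups of bits of $t$.

**Queries.** At each step, the following cells are *obstacles*.

| Height | Obstacles |
|---|---|
| $R_i+4w$, for $0\le i<K$ | cells with $\lvert\delta\rvert\le2w$ |
| $R_i+8w$, for $0\le i<K$ | cells with $4w\le\lvert\delta\rvert\le10w$ whose pair ($i$-type, sign of $\delta$) is forbidden by the scenario of stage $i$ |
| $R_i$, for $1\le i<K$ | cells with $2w<\lvert\delta\rvert\le20w$ |
| $R_K$ | cells with $\lvert\delta\rvert\le20w$ |

The cells in the second row have $s_1\le12wi+10w$, so their type is well defined. For each of these $3K$ heights $r$, divide the steps into *periods* of length $n/2^r$. At the first step of each period, one query probes all obstacles of height $r$.

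These obstacles do not change within a period, because $n/2^{R_i+8w}=2^{-10w}B_i$ divides $\lambda_i$. The whole workload can be written down in time polynomial in $n$.

### B. From a Vertex Cover to a Schedule

**Lemma 5.** $\mathrm{OPT}_{\rm link}=O(\theta^KN)$.

*Proof.* Fix a smallest vertex cover, and give each edge $e$ a sign $\sigma(e)$ that names an endpoint in the cover. Call a scenario *free* if it is a vertex outside the cover. A free scenario forbids no pair $(e,\sigma(e))$. The fraction of scenarios that are not free is $\theta$.

For $0\le j\le K$, we define a tree $T^j$ by giving each point a route. Let $\sigma_i$ be the sign given to the point's $i$-type.

- For each $i<j$, the route has offset 0 at height $R_i$. It takes $4w$ steps in direction $\sigma_i$ and $4w$ steps back to offset 0. It then alternates between offsets 1 and 0 up to height $R_{i+1}$.
- If $j<K$, the route leaves offset 0 at height $R_j$ and continues in direction $\sigma_j$ until one side spans the grid. This happens at a height of at least $R_K+w$. It then enlarges the other side.

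Below $R_0$, and above $R_K$ when $j=K$, all routes alternate between offsets 0 and 1. Each cell determines its successor, so the routes form a tree. The tree uses at most two shapes per height, and hence has $O(n/2^r)$ cells of height at least $r$. At each step, we use $T^j$ for the first stage $j$ whose scenario is free, or $T^K$ if there is none.

*Writes.* The first tree costs $O(n)$. For $j<j'$, the routes of $T^j$ and $T^{j'}$ agree up to height $R_j+4w$. A switch between these trees therefore costs $O(n/2^{R_j+4w})=O(2^{-w}\lambda_j)$. It occurs only when the scenario of stage $j$ changes. In total, there are $O(n+K2^{-w}N)$ writes.

*Reads.* Consider a probe of height $r$ in $T^j$, and exclude for now the case in which $r=R_K$ and $j=K$. We claim that the probe opens no cell of height less than $r+w$.

Suppose instead that such a cell $v$ on some route contains an obstacle $u$ of height $r$. Let $v'$ be the cell of height $r$ on that route. Both $u$ and $v'$ lie in $v$, so their offsets differ by less than $2w$. The offset of $v'$ is as follows.

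- At height $R_i$, it is 0 if $i\le j$, and otherwise has absolute value at least $24w$.
- At height $R_i+4w$, it has absolute value at least $4w$.
- At height $R_i+8w$, it is 0 if $i<j$, is $8w\sigma_j$ if $i=j$, and has absolute value at least $32w$ if $i>j$.

By the table, the only possibility is $r=R_j+8w$, with $u$ of sign $\sigma_j$. In that case $v$ has $s_1\le12wj+10w$, so $u$ and $v'$ have the same $j$-type. The scenario of stage $j$ is free, so $u$ is not an obstacle. This proves the claim.

Each such probe thus reads $O(n/2^{r+w})$ entries, for a total of $O(K2^{-w}N)$. The period length $n/2^{R_K}$ divides every $\lambda_i$, so the probes of height $R_K$ meet all $K$-tuples of scenarios equally often. A fraction $\theta^K$ of them find $j=K$. Each of these reads $O(n/2^{R_K})$ entries, for a total of $O(\theta^KN)$. The lemma follows because $n=2^{-w}N$ and $K2^{-w}\le2^{-K}\le\theta^K$. ∎

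### C. A Lower Bound for Every Schedule

**Lemma 6.** $\mathrm{OPT}_{\rm link}\ge\theta^KN/(8mKD)$.

*Proof.* Take any schedule, let $C$ be its link cost, and put $\eta=DC/N$. Assign the reads and writes for each query to the step in which the query is issued. The tree *at step $t$* is the tree of the last query issued in or before that step. An obstacle is *used* at step $t$ if it lies on a shadow in this tree.

*1) Few obstacles are used.* Fix an obstacle height $r$. A used obstacle of height $r$ is owned by an entry of the current tree. Either that entry was in the tree at the probe that began the current period, and was read then, or it was written later in the period. So at any step, the number of used obstacles of height $r$ is at most $D$ times the cost of the period.

There are $N2^r/n$ periods, and each obstacle has $2^r$ points. Hence, at a uniformly random step,

$$\mathbb E[\text{fraction of }P\text{ covered by used obstacles of height }r]\le\eta.\tag{2}$$

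*2) Present blocks.* Call a point *$i$-present* if its shadow has $|\delta|\le2w$ at height $R_i$. Its shadow cell of that height is then a union of $2^{2w}$ $i$-blocks, including its own. Call an $i$-block *present* if it contains an $i$-present point.

Let $f_i$ be the probability that a uniformly random $i$-block is present at a uniformly random step. Then $f_0=1$ because $R_0=2w$, and $f_K\le\eta$ by (2). We will show that

$$f_{i+1}\ge\theta f_i-7m\eta\qquad(0\le i<K).\tag{3}$$

This gives $\theta^K\le(7mK+1)\eta$, which proves the lemma.

*3) Commitments rarely change.* Fix $i$. Choose a uniformly random cycle of stage $i$ and two independent uniform steps $t,t'$ in it. In each $i$-block that is present at $t$, choose the lowest-numbered $i$-present point as its *witness*. The *sign* of a point is the sign of the offset of its shadow at height $R_i+4w$, with 0 counted as $+$. Call an $i$-block *faulty* if either of the following holds.

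- (i) At $t$ or at $t'$, it lies in a used obstacle of height $R_i+4w$, $R_i+8w$ or $R_{i+1}$.
- (ii) Condition (i) fails, and the block has a witness that at $t'$ is not $i$-present or has a different sign than at $t$.

By (2), the expected fraction of blocks that satisfy (i) is at most $6\eta$. For (ii), apply Lemma 2(b) to the witness, with $T'$ the tree at the later of the two steps. This gives a cell $u$ that lies on both shadows and is owned by an entry written during the cycle. We bound the size of $u$ in two cases.

If the witness is not $i$-present at $t'$, the shadows differ at height $R_i$. We can then take $u$ inside the shadow cell of height $R_i$ at step $t$, so $u$ meets at most $2^{2w}$ blocks.

Otherwise the witness is $i$-present at both steps, so its two shadow cells of height $R_i+4w$ both contain its block. Neither is an obstacle, because (i) fails. One has $\delta>2w$, and hence $s_2<12wi+2w$. The other has $\delta<-2w$, and hence $s_1<12wi+2w$. We can take $u$ inside both, so $u$ meets at most $2^{4w}$ blocks.

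Each write in the cycle thus accounts for at most $2^{4w}D$ blocks that satisfy (ii). Their expected fraction is at most

$$\frac{2^{4w}D}{B_i}\cdot\frac{2m\lambda_i}{N}\,C=2m\,2^{-w}\eta\le\eta .$$

In total, the expected fraction of faulty blocks is at most $7\eta$.

*4) A forbidden commitment reaches the next stage.* Consider a block that is present at $t$ and is not faulty. Let $e$ be its type and $\sigma$ the sign of its witness at $t$. Suppose that the scenario of stage $i$ at $t'$ forbids $(e,\sigma)$. By symmetry, assume $\sigma=+$.

At $t'$, the witness is $i$-present and has sign $+$. Its shadow cells at the three heights in (i) contain the block, so none of them is an obstacle. Its offset therefore lies in $(2w,6w]$ at height $R_i+4w$. At height $R_i+8w$ it lies in $(-2w,10w]$, and hence in $(-2w,4w)$, since $(e,+)$ is forbidden. At height $R_{i+1}$ its absolute value is less than $20w$, and hence at most $2w$. So the enclosing $(i+1)$-block is present at $t'$.

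*5) Many scenarios forbid some commitment.* Partition the $i$-blocks of each $(i+1)$-block into groups of $m$ blocks, one of each type, and choose a group uniformly at random. Let $s$ of its blocks be present at $t$, so that $\mathbb E\,s=mf_i$. The signs of their witnesses name one endpoint on each of $s$ distinct edges. Adding an endpoint of each other edge gives a vertex cover, so at least $\tau-(m-s)$ distinct vertices are named.

If $s\ge1$, the number of scenarios that forbid the pair of some witness in the group is therefore at least

$$m+\tau-(m-s)=s+\tau\ \ge\ \frac sm\,(m+\tau).$$

Given $t$ and the group, the scenario at $t'$ is uniform. It thus forbids such a pair with probability at least $\theta s/m$, and this bound also holds for $s=0$. The group contains a faulty block with probability at most $7m\eta$. By part 4, its $(i+1)$-block is present at $t'$ with probability at least $\theta f_i-7m\eta$. That block and $t'$ are uniform and independent, which proves (3). ∎

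### D. Proof of Theorem 4

For some constant $\epsilon>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which at most a $1-\epsilon$ fraction of the clauses can be satisfied. This holds even when each variable occurs in five clauses [13].

Apply the standard reduction to vertex cover, with a triangle for each clause and an edge between each two contradictory literal occurrences. A formula with $z$ clauses gives $3z$ vertices and $O(z)$ edges. Its $\tau$ equals $3z$ minus the largest number of simultaneously satisfiable clauses. Add isolated vertices and parallel edges until both counts equal a power of two $m=O(z)$. For some constant $\gamma>0$, it is then NP-hard to distinguish $\tau=2z$ from $\tau\ge2z+\gamma m$.

The values of $\theta$ in the two cases differ by a factor of at least $1+\gamma/2$. By Lemmas 5 and 6, the bounds on $\mathrm{OPT}_{\rm link}$ in the two cases differ by a factor of

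$$\Omega\!\left(\frac{(1+\gamma/2)^K}{mKD}\right).$$

Here $\log n=2\ell=\Theta(K^2)$ and $D=O(K^4)$. Take $K$ to be a sufficiently large constant multiple of $\log m$. The factor becomes $2^{\Omega(K)}=2^{\Omega(\sqrt{\log n})}$, and the instance has size $2^{O(\log^2m)}$. For small enough $c$, the assumed approximation algorithm would therefore solve an NP-hard problem in time $m^{O(\log m)}$. ∎

Running an online R-tree and counting its reads and writes approximates $\mathrm{OPT}_{\rm link}$ within its competitive ratio. Thus, under the assumption of Theorem 4, the ratio in Theorem 3 is optimal for polynomial-time algorithms, up to the constant in the exponent.

## VII. Related Work

**Cracking and deferred data structures.** Cracking [3] was anticipated by deferred data structuring [14]. Tao [15] gives general reductions that answer $r$ queries in $O(n\log(1+r))$ time for a long range of $r$. These bounds depend on the number of queries and do not compare the index with one fitted to the workload. The multidimensional cracking indices of [1], [16] and [17] use heuristics and are evaluated experimentally.

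**Workload-aware spatial indexing.** The priority R-tree [18] is optimal for box queries in the worst case. Workload-aware loading is NP-hard and has been approached with heuristics [19]. The qd-tree [20] has a guarantee on the amount of data skipped, under a submodularity assumption. Rong et al. [6] switch among an explicit pool of layouts at a uniform price, with a ratio logarithmic in the size of the pool.

Fotakis, Kalavas and Psarros [5] use independent sample queries to build a static partition tree in $\tilde O(n^3)$ time. Its expected number of visited nodes is within $O(\log n)$ of the optimum. In their measure, a node is expanded only when the query splits its point set. An R-tree also pays when a query merely meets a box. All the probes in our lower bounds have empty answers, and would cost almost nothing in their measure.

**Self-adjusting trees and online covering.** Binary search trees admit $O(\log\log n)$-competitive algorithms [21], and there is recent progress on splay trees [22]. The splay quadtree [23] is self-adjusting and supports approximate geometric queries. Online covering with switching costs is studied in [24]. A cover may keep several options for an element at once, whereas an R-tree must commit to one parent, and Section VI exploits this commitment. Dyadic boxes were used to normalize certificates for joins in [25], and recursive amplification of a covering gap was used for Steiner problems in [26].

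## VIII. Conclusions and Future Work

In fixed dimension, an R-tree with no knowledge of its workload can come within a polylogarithmic factor of every cracking schedule. It can also come within $2^{O(\sqrt{\log n})}$ of every schedule that relinks subtrees. For general ranges, the second bound has the best form achievable in polynomial time, unless NP has quasi-polynomial-time algorithms.

Our bounds are asymptotic and amortized, and we have not tested the algorithms experimentally. For the cracking cost, the best deterministic exponent remains between $\alpha-1$ and the $2\alpha+2$ of our running time. It is also open whether better ratios are possible when all ranges are balls or boxes, and whether an online R-tree with unlimited computation can be polylogarithmically competitive in link cost.
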